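# The Oracle Complexity of Robust Average Cost MDPs with a Bounded PL Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many exact robust policy evaluations are needed to solve an ergodic robust average cost Markov decision process (MDP) with an $(s,a)$-rectangular uncertainty set. Sun, He, Miao and Zou gave an $O(1/\epsilon)$ bound in terms of a Polyak-Łojasiewicz (PL) constant. Without uncertainty, the same constant yields a linear rate. We show that no such dimension-free linear rate exists in the robust problem.

Let $C$ bound the PL constant, and let $L$ bound the statewise Lipschitz constant of the robust relative value function. We first prove that conservative policy iteration has error at most $8CL/(K+1)$ after $K$ evaluations. We then prove that, for small $\epsilon$, every randomized algorithm that accesses the uncertainty set only through evaluations needs $\Omega(L/\epsilon)$ of them, even if $C=1+192\epsilon$. The complexity is therefore $\Theta(L/\epsilon)$ for $1+192\epsilon\le C\le2$. The hard instances have polytopic uncertainty sets and size polynomial in $L/\epsilon$.

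With two actions, every such algorithm still needs $\Omega((L/\epsilon)^{1/3})$ evaluations. In contrast, the linear rate survives if the uncertainty sets at each state are translates of one another.

## 1 Introduction

A robust average cost MDP asks for a policy that minimizes the worst long-run cost over a set of transition kernels. Policy-based methods approach this problem through an oracle that evaluates a given policy against its worst-case kernel. Each call solves an inner control problem, so the number of calls is the natural measure of cost.

Sun et al. [1] gave two guarantees for robust policy mirror descent.

- With a constant step size, the error after $k$ iterations is $O(SC_{PL}^2L_\pi/k)$, up to a geometrically decaying term. Here $S$ is the number of states, $L_\pi$ is a Lipschitz constant, and $C_{PL}$ is the constant in their PL condition.
- With increasing step sizes, the error decays as $(1-1/M)^k$. In this analysis, $M$ must compare stationary distributions under different kernels of the uncertainty set.

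Without uncertainty, $M$ and $C_{PL}$ coincide. It is then natural to suspect that the two guarantees can be merged into a linear rate governed by $C_{PL}$. We show that they cannot, for any algorithm that uses this oracle, and we determine the best dimension-free guarantee when $C_{PL}$ is bounded.

### 1.1 Main Contributions

All results assume ergodicity and $(s,a)$-rectangularity. The constants $C$ and $L$ are defined in Section 2.2.

**We improve the upper bound.** Conservative policy iteration has error at most $8CL/(K+1)$. There is no dependence on the number of states, the number of actions, the mixing time or $M$.

**We prove a matching lower bound for bounded $C$.** For small $\epsilon$, every randomized oracle algorithm needs $\Omega(L/\epsilon)$ calls on instances with PL constant at most $1+192\epsilon$. This holds even if the oracle returns the whole worst-case kernel. Non-robust instances with the same PL constant are solved in six iterations. As is usual for dimension-free lower bounds, the instances grow with $L/\epsilon$. Their uncertainty sets are polytopes, and we make no claim for KL balls.

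**We show that the obstruction persists with two actions.** Every oracle algorithm needs $\Omega((L/\epsilon)^{1/3})$ calls when $L\epsilon^2$ is small. From a suitable initial policy, robust policy mirror descent needs $\Omega(L/\epsilon)$ iterations under every step-size sequence.

**We identify the cause.** The adversary can respond differently to different actions. If the uncertainty sets at each state are translates of a common set, as under $R$-contamination, then robust policy mirror descent with large steps converges at rate $1-1/C$.

### 1.2 Related Works

**Policy-based approaches for non-robust MDPs.** Conservative policy iteration is due to Kakade and Langford [2]. Scherrer [3] compares the distribution ratios that govern it and policy iteration. Xiao [4] proved linear convergence of policy mirror descent, and Johnson et al. [5] found its optimal discounted rate. For average cost, Arda and Eryilmaz [6] prove a linear rate in the stationary distribution mismatch and show that it is tight for policy mirror descent. These lower bounds concern one family of algorithms and match linear rates.

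**Robust discounted cost MDPs.** Policy-based methods were analyzed for $R$-contamination in [7] and for general rectangular sets in [8, 9]. Kitamura et al. [10] study when subgradient dominance fails. In our instances it holds with a constant close to one.

**Robust average cost MDPs.** The robust Bellman equation was developed in [11]. The closest work is [1], which Xu et al. [12] extend to sampled critics. We are not aware of an earlier lower bound for all algorithms in terms of the PL constant.

**Oracle lower bounds.** Revealing the pieces of a maximum one at a time through staggered offsets goes back to Nemirovski and Yudin [13]; see [14] for randomized algorithms. The difficulty here is that the oracle reports the value of every action at every state. Moreover, a PL constant near one forces the full improvement to be visible wherever the adversary spends its time.

## 2 Preliminaries and Problem Formulation

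### 2.1 Robust Average Cost MDPs

The state and action spaces $\mathcal S,\mathcal A$ are finite, of sizes $S,A$, and $r(s,a)\in[0,1]$. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$, where each $\mathcal P_s^a\subseteq\Delta(\mathcal S)$ is nonempty and compact. Policies are stationary and randomized. We write $\pi_s=\pi(\cdot|s)$ and $Q_s=Q(s,\cdot)$.

**Assumption 2.1.** Every policy and every $P\in\mathcal P$ induce an irreducible aperiodic chain.

Let $d_P^\pi$ and $g_P^\pi$ be the stationary distribution and average cost of this chain. Set $g^\pi=\max_{P\in\mathcal P}g_P^\pi$. Fix a minimizing policy $\pi^*$ and put $g^*=g^{\pi^*}$.

We use the robust Bellman equation [11], [1, eq. (7)]:
$$V^\pi(s)=\langle Q^\pi_s,\pi_s\rangle,\qquad Q^\pi(s,a)=r(s,a)-g^\pi+\max_{q\in\mathcal P_s^a}q\cdot V^\pi.\tag{1}$$
Under Assumption 2.1 it has a solution, its scalar is necessarily $g^\pi$, and $V^\pi$ is unique up to an additive constant. For each $\pi$, fix a kernel $P_\pi$ whose rows attain the maxima in (1).

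### 2.2 Oracle Complexity

Define
$$C_{PL}=\sup_\pi\max_s\frac{d^{\pi^*}_{P_\pi}(s)}{d^{\pi}_{P_\pi}(s)},\qquad 
L_V=\sup_{\pi\ne\pi'}\frac{\operatorname{sp}(V^\pi-V^{\pi'})}{\max_s\|\pi_s-\pi'_s\|_1},$$
where $\operatorname{sp}(V)=\max V-\min V$. The constant $C_{PL}$ is the ratio in the proof of the PL condition in [1, eqs. (27)–(28)]. The statement of that condition can also be read with $d^{\pi^*}_{P_{\pi^*}}$ in the numerator, and Remark 4.7 covers this reading.

Let $\mathcal M(C,L)$ be the class of instances, of any size, that satisfy Assumption 2.1, $C_{PL}\le C$ and $L_V\le L$.

An *oracle algorithm* knows $\mathcal S,\mathcal A,r,C,L$. It adaptively queries policies $\pi$ and receives $(g^\pi,V^\pi,Q^\pi,P_\pi)$, with $V^\pi$ normalized to sum to zero. In particular, it can form the subgradient $d^\pi_{P_\pi}(s)Q^\pi(s,a)$ of [1]. It may use randomness and unlimited computation, and it may output any policy.

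Let $N(C,L,\epsilon)$ be the least number of calls with which some oracle algorithm achieves $g^\pi-g^*\le\epsilon$ with probability at least $2/3$ on every instance of $\mathcal M(C,L)$.

## 3 Algorithms and Hard Instances

In this section, we present the two algorithms that we analyze. We then construct the instances used in all the lower bounds.

### 3.1 Algorithms

The robust policy mirror descent update of [1] is
$$\pi_{k+1,s}=\arg\min_{p\in\Delta(\mathcal A)}\big\{\eta_k\langle Q_s^{\pi_k},p\rangle+\|p-\pi_{k,s}\|_2^2\big\}.\tag{2}$$
Our upper bound uses the update of [2] with a schedule of Frank–Wolfe type.

> **Algorithm 1: Robust Conservative Policy Iteration**
>
> **Input:** a bound $C\ge C_{PL}$ and any policy $\pi_0$.
>
> **For** $k=0,\dots,K-1$: choose a policy $\bar\pi_k$ that is greedy for $Q^{\pi_k}$, and set
> $$\pi_{k+1}=(1-\beta_k)\pi_k+\beta_k\bar\pi_k,\qquad \beta_k=\frac{2C}{k+2C}.$$
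> **Output:** $\pi_K$.

### 3.2 Hub Models

Fix $\delta\in(0,1/24]$ and $\rho\in(0,1/48]$, and put $\gamma=1-\rho$. A *hub model* has a hub state $h$, a floor state $z$, and $m$ *spokes* $B_i=\{v_i,u_i^1,u_i^0\}$.

**Costs.** For every action $a$,
$$r(z,a)=\tfrac13,\quad r(h,a)=\tfrac13-2\delta,\quad r(u_i^1,a)=1,\quad r(u_i^0,a)=0,\quad r(v_i,a)=c(a).$$
In a *free* model, $c\equiv0$. In a *priced* model, $\mathcal A=\{0,1\}$, $c(0)=0$ and $c(1)=\delta/2$.

**Types.** The type of spoke $i$ consists of $\phi_i\in(0,1/3]$, $\theta_i\in[-\delta/4,\delta/4]$, and possibly a *key action* $a_i$. In a priced model a key must be action $1$. We require
$$0\le\theta_i\le\phi_i(\gamma\delta-c(a_i))\ \text{ if there is a key},\qquad \theta_i\le0\ \text{ otherwise}.\tag{3}$$
Define two distributions on $(v_i,u_i^1,u_i^0)$:
$$p_i=\big(\phi_i,\ \tfrac13+\theta_i,\ \tfrac23-\theta_i-\phi_i\big),\qquad p_i'=p_i+(0,-\delta,\delta).$$

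**Uncertainty sets.** Let $e_s$ be the point mass at $s$. Let $\nu$ give mass $1/2$ to $h$, mass $(1-\delta)/2$ to $z$, and mass $\delta/(6m)$ to each spoke state. Set $\mathcal P_s^a=\gamma\,\mathcal U_s^a+\rho\nu$, where
$$\mathcal U_s^a=\begin{cases}
\{e_z\},&s=z,\\
\operatorname{conv}\{e_z,p_1,\dots,p_m\},&s=h,\\
\operatorname{conv}\{e_h,p_i'\},&(s,a)=(v_i,a_i),\\
\operatorname{conv}\{e_h,p_i\},&\text{all other pairs with }s\in B_i.
\end{cases}$$
All transition probabilities are positive, so Assumption 2.1 holds.

In a spoke, the adversary either *resets* to the hub or *continues*. We let $P_\pi$ reset on ties. At the hub, it *selects* the first maximizer in the list $e_z,p_1,\dots,p_m$. A spoke is *masked* at $\pi$ if all of its rows in $P_\pi$ reset.

For a policy $\pi$, let $x_i$ be the probability of the key at $v_i$, with $x_i=0$ if there is no key. Define
$$\alpha_i=\theta_i+\phi_i\langle c,\pi_{v_i}\rangle,\qquad \tau_i=\alpha_i-\gamma\delta\phi_ix_i,\qquad T=\max\{0,\tau_1,\dots,\tau_m\}.\tag{4}$$
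Thus $\tau_i$ is the cost per step, above the floor, of remaining in spoke $i$. The quantity $\alpha_i$ is the same cost without the saving from the key.

## 4 Theoretical Results

We first state three lemmas. The first is the performance difference identity [15] with the adversary's slack retained. Dropping the slack gives inequalities of the kind used in [1, 8].

**Lemma 4.1.** For policies $\pi,\pi'$ and $P\in\mathcal P$, let $\ell(s,a)=\big((P_\pi)_s^a-P_s^a\big)\cdot V^\pi\ge0$. Then
$$g^\pi-g_P^{\pi'}=\mathbb E_{s\sim d_P^{\pi'}}\big[\langle Q_s^\pi,\pi_s-\pi_s'\rangle+\langle \ell_s,\pi_s'\rangle\big].$$

The next lemma shows that the oracle reveals a spoke only when it is almost the most expensive one.

**Lemma 4.2.** In a hub model, the following hold for every policy $\pi$.

1. Every spoke with $\alpha_i\le T-3\rho\delta$ is masked.
2. If all spokes outside an index set $J$ are masked, the oracle's answer is determined by $\pi$, by $(m,\delta,\rho,c)$, and by the types of the spokes in $J$.
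3. The policy $\pi^*$ that plays every key, and a cheapest action elsewhere, is optimal. Moreover, $g^\pi-g^*\ge\gamma T/2$.

Masking has almost no effect on the PL constant. Different actions cause different resets only in spokes that the hub does not select, and the key can only shorten a visit to such a spoke.

**Lemma 4.3.** Every hub model belongs to $\mathcal M(1+6\delta,\ \delta/\rho)$.

### 4.1 General Uncertainty Sets

**Theorem 4.4.** On every instance of $\mathcal M(C,L)$, Algorithm 1 satisfies
$$g^{\pi_K}-g^*\le\frac{8CL}{K+1}\qquad\text{for all }K\ge1.$$

To compare with [1], suppose that each coordinate of the robust $V^\pi$ is $L_\pi$-Lipschitz in the Euclidean norm. Then $L_V\le2\sqrt S L_\pi$. Theorem 4.4 gives $16\sqrt S\,C_{PL}L_\pi/(K+1)$, whereas the sublinear term in [1, Theorem 4.7] is $32SC_{PL}^2L_\pi/K$.

**Theorem 4.5.** Let $0<\epsilon\le1/768$ and $n=\lfloor L/(1536\epsilon)\rfloor\ge1$. For every oracle algorithm making fewer than $n$ calls, there is an instance of $\mathcal M(1+192\epsilon,L)$, with $3n+2$ states and $12n^2$ actions, on which its output has $g^\pi-g^*>\epsilon$ with probability at least $1/2$.

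The two theorems immediately give the following.

**Corollary 4.6.** If $0<\epsilon\le\min\{1/768,\ L/1536\}$ and $1+192\epsilon\le C\le2$, then
$$\frac{L}{3072\,\epsilon}\le N(C,L,\epsilon)\le\frac{16L}{\epsilon}.$$

In particular, no oracle algorithm has complexity $F(C,L)\log(1/\epsilon)$ for any function $F$.

**Remark 4.7.** The instances of Theorem 4.5 also satisfy $d^{\pi^*}_{P_{\pi^*}}\le4\,d^\pi_{P_\pi}$ for all $\pi$. The conclusion therefore holds under either reading of the PL constant.

### 4.2 Two Actions

Theorem 4.5 hides each key among many actions. For the algorithm of [1], two actions suffice.

**Theorem 4.8.** Let $\epsilon,L,n$ be as in Theorem 4.5. There are a two-action instance of $\mathcal M(1+192\epsilon,L)$ with $3n+2$ states and an initial policy such that, for all positive step sizes, the iterates (2) satisfy $g^{\pi_k}-g^*>\epsilon$ for all $k<n$.

A general algorithm could try both actions everywhere. We prevent this with decoy spokes, in which trying the second action raises $T$ enough to mask the useful spokes.

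**Theorem 4.9.** Let $L\epsilon^2\le10^{-7}$ and $n=\lfloor(L/\epsilon)^{1/3}/200\rfloor\ge1$. For every oracle algorithm making fewer than $n$ calls, there is a two-action instance of $\mathcal M(5/4,L)$ on which its output has $g^\pi-g^*>\epsilon$ with probability at least $1/2$. The instance has $6n+2$ states if the algorithm is deterministic, and $(2n)^{O(n)}$ states otherwise.

### 4.3 Additive Uncertainty Sets

Call $\mathcal P$ *additive* if $\mathcal P_s^a=b_s^a+\mathcal W_s$ for vectors $b_s^a$ and sets $\mathcal W_s$ that do not depend on $a$. In this case we take $P_\pi$ to use the same maximizer in $\mathcal W_s$ for all actions. Examples are non-robust MDPs, $R$-contamination sets, and norm balls of a common radius that lie inside the simplex.

**Theorem 4.10.** Suppose that Assumption 2.1 holds, $\mathcal P$ is additive and $C_{PL}\le C$. Then the iterates (2) satisfy
$$g^{\pi_{k+1}}-g^*\le\Big(1-\frac1C\Big)(g^{\pi_k}-g^*)+\frac{2}{C\eta_k}.$$
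If $\eta_k\ge4/\epsilon$ for all $k$, then $g^{\pi_k}-g^*\le(1-1/C)^k+\epsilon/2$.

For $C=1+192\epsilon$ and $\epsilon\le1/768$, six iterations suffice, whatever the value of $L$. General rectangular sets with the same $C$ require $\Omega(L/\epsilon)$ calls. The difference is the slack in Lemma 4.1. A ratio of state distributions controls the slack when it is the same for all actions, but gives no control over the slack of an action that is not played.

## 5 Conclusion

For ergodic $(s,a)$-rectangular robust average cost MDPs, small $\epsilon$ and $1+192\epsilon\le C\le2$, the dimension-free oracle complexity is $\Theta(L/\epsilon)$. Hence the PL constant cannot replace $M$ in a linear rate for general uncertainty sets, although it can for additive sets.

Three questions remain open. The first is the dependence on $C$ when $C$ is large. The second is the exponent of $L/\epsilon$ for two actions, which we place between $1/3$ and $1$. The third is whether KL balls admit a linear rate in terms of $C_{PL}$.

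## A Proof of Lemma 4.1

By (1),
$$V^\pi(s)-Q^\pi(s,a)+\ell(s,a)=g^\pi-r(s,a)+V^\pi(s)-P_s^a\cdot V^\pi.$$
Average over $s\sim d_P^{\pi'}$ and $a\sim\pi_s'$. The last two terms cancel by stationarity. Substituting $V^\pi(s)=\langle Q_s^\pi,\pi_s\rangle$ on the left gives the claim. ∎

## B Proof of Lemma 4.2

We use the standard equivalence between restarting and discounting. Let $V$ be the fixed point of the monotone $\gamma$-contraction
$$(\mathcal T^\pi V)(s)=\sum_a\pi(a|s)\Big(r(s,a)+\gamma\max_{q\in\mathcal U_s^a}q\cdot V\Big).$$
Then $V$ solves (1) with $g^\pi=\rho\,\nu\cdot V$, and the expression in parentheses is $Q^\pi(s,a)$. We use this representative of $V^\pi$ in Appendices B and C.

Put $W=V(h)$, $Y_0=V(z)=1/(3\rho)$, and $Y_i=p_i\cdot V$. The states $u_i^1$ and $u_i^0$ have the same uncertainty sets, so $V(u_i^1)-V(u_i^0)=1$ and $p_i'\cdot V=Y_i-\delta$. Thus ordinary rows continue exactly when $Y_i>W$, and the key row continues exactly when $Y_i-\delta>W$.

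Averaging the fixed point equation under $p_i$ gives
$$Y_i=\tfrac13+\alpha_i+\gamma\big[(1-\phi_ix_i)\max\{Y_i,W\}+\phi_ix_i\max\{Y_i-\delta,W\}\big].\tag{5}$$
It follows that
$$\rho Y_i\ge\tfrac13+\tau_i,\quad\text{with equality if }Y_i-\delta\ge W.\tag{6}$$

Let $\bar Y=\max_{0\le i\le m}Y_i$. At the hub, $W=\frac13-2\delta+\gamma\bar Y$, so
$$\bar Y-W=\rho\bar Y-\tfrac13+2\delta\ge2\delta.$$
Hence **no row resets in a spoke that attains $\bar Y$**. By (6), $\rho\bar Y=\frac13+T$, and therefore
$$\lambda:=\rho W-\tfrac13=\gamma T-2\rho\delta.\tag{7}$$

**Part 1.** The right side of (5) is an increasing contraction in $Y_i$, and its value at $Y_i=W$ is $\frac13+\alpha_i+\gamma W$. So $Y_i\le W$ if and only if $\alpha_i\le\lambda$. Since $T\le\delta/4+\delta/6<\delta$, equation (7) gives $\lambda\ge T-3\rho\delta$.

**Part 2.** Masked spokes do not attain $\bar Y$, so $T=\max\{0,\max_{i\in J}\tau_i\}$. This determines $W$ by (7), and then each $Y_i$ with $i\in J$ by (5). These numbers determine the hub's selection and all values and rows in the spokes of $J$. In every other spoke, all rows reset and $Q^\pi(s,a)=r(s,a)+\gamma W$.

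**Part 3.** Under $\pi^*$, condition (3) gives $T=0$ and $\lambda=-2\rho\delta$. We check that $\pi^*$ is greedy for its own $Q$-function. This is immediate except at a key in a priced model, which costs $\delta/2$ and saves $\gamma\min\{\delta,(Y_i-W)_+\}$.

If $Y_i-W\ge\delta$, the saving exceeds $\delta/2$. Otherwise $0<Y_i-W<\delta$, because $\alpha_i>\lambda$. Then (5) with $x_i=1$ gives
$$\gamma(Y_i-W)=\frac{\gamma(\alpha_i-\lambda)}{\rho+\gamma\phi_i}\ge\frac{\gamma\phi_i\delta/2+2\gamma\rho\delta}{\rho+\gamma\phi_i}\ge\frac\delta2.$$

Thus $\mathcal T^\pi V^{\pi^*}\ge V^{\pi^*}$ for every $\pi$, which implies $V^\pi\ge V^{\pi^*}$. So $\pi^*$ is optimal. Keeping only the hub term and using (7),
$$g^\pi-g^*=\rho\,\nu\cdot(V^\pi-V^{\pi^*})\ge\gamma T/2.\qquad∎$$

## C Proof of Lemma 4.3

**The Lipschitz constant.** The function $Q^\pi(s,\cdot)$ is constant unless $s=v_i$. At $v_i$ it equals a constant plus $c(\cdot)$, minus a saving in $[0,\delta]$ on the key. In both free and priced models, $\operatorname{sp}(Q^\pi_s)\le\delta$. By contraction,
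$$\|V^\pi-V^{\pi'}\|_\infty\le\frac1\rho\max_s\big|\langle Q_s^{\pi'},\pi_s-\pi_s'\rangle\big|\le\frac{\delta}{2\rho}\max_s\|\pi_s-\pi_s'\|_1.$$
Since $\operatorname{sp}(\cdot)\le2\|\cdot\|_\infty$, we obtain $L_V\le\delta/\rho$.

**The PL constant.** Fix the kernel $P_\pi$, and let $d$ be the stationary distribution of an arbitrary policy under it. We show that replacing this policy by $\pi^*$ increases each entry of $d$ by a factor of at most $1+6\delta$.

*Hub and floor.* A selected spoke never resets. For an unselected spoke $B$, let $R_B$ be the stationary mass of its resetting state-action pairs. Then
$$d(B)=\rho\nu(B)+\gamma(d(B)-R_B),$$
so $\gamma R_B\le\rho\nu(B)$. Consequently
$$\rho/2\le d(h)\le(1+\delta)\rho/2.\tag{8}$$
Also $d(z)=\nu(z)+(\gamma/\rho)\,d(h)\,\mathbf 1\{z\text{ is selected}\}$. The factor at $h$ and $z$ is therefore at most $1+\delta$.

*Spokes.* The inflow to $B_i$ is the vector
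$$b=\rho\,\nu|_{B_i}+\gamma\, d(h)\,p_i\,\mathbf 1\{B_i\text{ is selected}\}.$$
It does not depend on the policy if $B_i$ is unselected. By (8), it changes by a factor of at most $1+\delta$ otherwise. Write $|b|$ for its total mass. There are three cases.

- **All rows reset.** The spoke is unselected and $d|_{B_i}=b$, so the factor is $1$.

- **No row resets.** Then $d(B_i)=|b|/\rho$ and $d|_{B_i}=b+\gamma(|b|/\rho)\bar p$, where $\bar p$ is a mixture of $p_i$ and $p_i'$. Two such mixtures agree at $v_i$. Their other entries are at least $1/4$ and differ by at most $\delta$. The factor is at most $(1+\delta)(1+4\delta)\le1+6\delta$.

- **Only the key row resets.** The spoke is unselected. If the key has probability $x$, then $d|_{B_i}=b+\gamma Fp_i$ with $F=d(B_i)-x\,d(v_i)$. Solving for $F$ gives
$$F=\frac{|b|-x\,b(v_i)}{\rho+\gamma\phi_ix}.\tag{9}$$
This decreases in $x$, and $\pi^*$ has $x=1$. The factor is at most $1$. ∎

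## D Proof of Theorem 4.4

Write $\Delta_k=g^{\pi_k}-g^*$, $Q_k=Q^{\pi_k}$, $d_k=d^{\pi_k}_{P_{\pi_k}}$ and $d_k^*=d^{\pi^*}_{P_{\pi_k}}$. Let
$$I_k(s)=\langle Q_{k,s},\pi_{k,s}\rangle-\min_aQ_k(s,a)\ge0.$$

Lemma 4.1 with $(\pi,\pi',P)=(\pi_k,\pi_{k+1},P_{\pi_{k+1}})$ gives
$$\Delta_k-\Delta_{k+1}\ge\beta_k\,\mathbb E_{d_{k+1}}[I_k].\tag{10}$$
With $(\pi,\pi',P)=(\pi_{k+1},\pi^*,P_{\pi_{k+1}})$ the slack vanishes. Since $g^{\pi^*}_P\le g^*$, we get
$$\Delta_{k+1}\le\mathbb E_{d^*_{k+1}}[I_{k+1}].\tag{11}$$

For any vectors $V,V'$, the difference $\max_q q\cdot V'-\max_q q\cdot V$ over a set of distributions lies between $\min(V'-V)$ and $\max(V'-V)$. Hence
$$\operatorname{sp}(Q_{k+1,s}-Q_{k,s})\le\operatorname{sp}(V^{\pi_{k+1}}-V^{\pi_k})\le2\beta_kL.$$
It follows that
$$I_{k+1}(s)\le\langle Q_{k,s},\pi_{k+1,s}\rangle-\min_aQ_k(s,a)+2\beta_kL=(1-\beta_k)I_k(s)+2\beta_kL.$$

Insert this in (11), apply $d^*_{k+1}\le Cd_{k+1}$ to the term $I_k$ only, and use (10):
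$$\Delta_{k+1}\le\frac{C(1-\beta_k)}{\beta_k}(\Delta_k-\Delta_{k+1})+2\beta_kL=\frac k2(\Delta_k-\Delta_{k+1})+\frac{4CL}{k+2C}.$$
Multiplying by $2(k+1)$ and using $C\ge1$ yields
$$(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+8CL.$$
Summing over $k=0,\dots,K-1$ proves the theorem. ∎

## E Proofs of Theorem 4.5 and Remark 4.7

Take the free hub model with $m=n$, $A=12n^2$, and
$$\delta=32\epsilon,\qquad \rho=\frac1{48n},\qquad w=\frac{\delta}{8n},\qquad \phi_i=\frac13,\qquad\theta_i=\frac\delta4-iw.$$
Every spoke has a key. Condition (3) holds because $0<\theta_i\le\delta/4\le\gamma\delta/3$. By Lemma 4.3, the model lies in $\mathcal M(1+192\epsilon,\,1536n\epsilon)\subseteq\mathcal M(1+192\epsilon,L)$.

**One query.** Suppose that a policy has $x_t\le1/(6n)$ for some $t\le n$. Then
$$T\ge\theta_t-\frac{\delta}{18n}\ge\theta_t-\frac w2.$$
Since $3\rho\delta=w/2$, every $j>t$ has $\alpha_j\le\theta_t-w\le T-3\rho\delta$. Also $T\ge\delta/8-\delta/18=5\delta/72$. Lemma 4.2 therefore gives
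$$\text{all spokes }j>t\text{ are masked},\qquad g^\pi-g^*\ge\frac{5\gamma\delta}{144}>\frac\delta{32}=\epsilon.\tag{12}$$

**The whole run.** Choose the keys independently and uniformly, and fix the algorithm's random bits. We may assume that it makes exactly $n-1$ queries, and we regard its output as query $n$. Let $E_t$ be the event that query $u$ has $x_u\le1/(6n)$ for every $u\le t$.

By (12), Lemma 4.2(2) and induction, the event $E_{t-1}$ is determined by $a_1,\dots,a_{t-1}$. On this event, the same keys determine the first $t-1$ answers, and hence query $t$. That query gives probability above $1/(6n)$ to at most $6n$ actions at $v_t$. Since $a_t$ is independent of the earlier keys,
$$\Pr(E_{t-1}\setminus E_t)\le\frac{6n}{A}=\frac1{2n}.$$
Thus $\Pr(E_n)\ge1/2$, and on $E_n$ the output is not $\epsilon$-optimal. Averaging over the random bits shows that some fixed choice of keys has failure probability at least $1/2$. ∎

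**Proof of Remark 4.7.** Under $\pi^*$ we have $\tau_i\le\delta/4-\gamma\delta/3<-\rho\delta$, so the hub selects $z$. Every key row resets. Otherwise (6) and (7) would give $\rho(Y_i-\delta-W)=\tau_i+\rho\delta<0$, a contradiction.

Put $b_0=\rho\delta/(6n)$. Formula (9) gives $F\le6b_0$. The entries of $p_i$ are at most $1/2$, so $d^{\pi^*}_{P_{\pi^*}}$ is at most $4b_0$ at each spoke state. Every stationary distribution is at least $b_0$ there. At $h$ the ratio is at most $1+\delta$ by (8), and at $z$ it is at most $1/\nu(z)<4$. ∎

## F Proofs of Theorems 4.8 and 4.9

**Proof of Theorem 4.8.** Use the model of Appendix E with $\mathcal A=\{0,1\}$ and every key equal to $1$. Let $\pi_0$ always play $0$.

In a masked spoke of a free model, $Q^\pi(s,\cdot)$ is constant, so (2) leaves the policy there unchanged. Suppose that $k<n$ and that $\pi_k$ agrees with $\pi_0$ on all spokes $j>k$. Then (12) applies with $t=k+1$. Hence $g^{\pi_k}-g^*>\epsilon$, and $\pi_{k+1}$ agrees with $\pi_0$ on all spokes $j>k+1$. Induction completes the proof. ∎

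**Proof of Theorem 4.9.** Take a priced hub model with
$$\delta=1728n\epsilon,\qquad\phi=\frac1{72n},\qquad w=\frac{\phi\delta}{8n},\qquad\rho=\frac{\phi}{48n}.$$
Then $3\rho\delta=w/2$. The hypotheses give
$$\delta\le8.64\,(L\epsilon^2)^{1/3}\le\frac1{24},\qquad \frac\delta\rho=3456\cdot1728\,n^3\epsilon\le L.$$

For each class $t=1,\dots,n$, include the following spokes:

- one *genuine* spoke, with a key, with $\phi_i=\phi$, and with $\theta_i=\vartheta_t:=\phi\delta/4-tw$;
- $m_t\ge1$ *decoys*, with no key, with $\phi_i=1/3$, and with $\theta_i=-tw$.

Condition (3) holds because $0<\vartheta_t\le\phi\delta/4\le\phi(\gamma\delta-\delta/2)$. By Lemma 4.3, the model lies in $\mathcal M(5/4,L)$.

**One query.** Put $y_i=\pi(1|v_i)$. By (4), a spoke of class $j$ satisfies
$$\text{decoy: }\ \alpha_i=\tau_i=-jw+\frac{\delta y_i}6;\qquad
\text{genuine: }\ \alpha_i=\vartheta_j+\frac{\phi\delta y_i}2,\quad \tau_i\ge\vartheta_j-\frac{\phi\delta y_i}2.$$

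Among the spokes of class at least $t$, consider the one with the largest $y_i$, breaking ties by index, and call this value $y$. Say that the policy is *$t$-blocked* if this spoke is a decoy of class $t$. For a $t$-blocked policy,
$$T\ge\max\Big\{-tw+\frac{\delta y}6,\ \ \vartheta_t-\frac{\phi\delta y}2\Big\}.\tag{13}$$

Every decoy of class $j>t$ then has $\alpha_i\le T-w$. Every genuine spoke of class $j>t$ has $\alpha_i\le\vartheta_t-w+\phi\delta y/2$, and there are two cases.

- If $y\le1/(16n)$, then $\phi\delta y\le w/2$. The second term in (13) gives $\alpha_i\le T-w/2$ and $T\ge\vartheta_t-w/4$.
- If $y>1/(16n)=9\phi/2$, the first term gives $T\ge-tw+3\phi\delta/4=\vartheta_t+\phi\delta/2$. Hence $\alpha_i\le T-w$.

In both cases, all spokes of class greater than $t$ are masked by Lemma 4.2(1). In both cases we also have $T\ge\vartheta_n-w/4\ge3\phi\delta/32$. Therefore
$$g^\pi-g^*\ge\frac{3\gamma\phi\delta}{64}>\frac{\phi\delta}{24}=\epsilon.$$

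**The whole run.** Assign the types to the spoke indices by a uniformly random permutation. Fix the algorithm's random bits, and again regard its output as query $n$. Let $\mathcal F_t$ record the indices and types of all spokes of class at most $t$. Let $E_t$ be the event that query $u$ is $u$-blocked for every $u\le t$.

By Lemma 4.2(2) and induction, $\mathcal F_{t-1}$ determines $E_{t-1}$ and, on this event, query $t$. It therefore determines the index of the spoke that defines $y$. Conditionally on $\mathcal F_{t-1}$, the type at that index is a uniform draw from the remaining spokes. Thus
$$\Pr(E_t\mid E_{t-1})\ge\frac{m_t}{m_t+n+\sum_{j>t}m_j}.$$

For a deterministic algorithm, take $m_t=1$ for all $t$. Then $\Pr(E_n)>0$, so the algorithm fails on some instance with $6n+2$ states.

For a randomized algorithm, take $m_t=2n\big(n+\sum_{j>t}m_j\big)$, which gives $(2n)^{O(n)}$ states. Then $\Pr(E_n)\ge(1-\frac1{2n})^n\ge\frac12$. Averaging over the random bits completes the proof. ∎

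## G Proof of Theorem 4.10

Use the notation of Appendix D. Apply Lemma 4.1 with $\pi=\pi_k$ and $P=P_{\pi_{k+1}}$. By additivity, the slack $\ell(s,a)=\ell(s)$ does not depend on $a$. Define
$$u(s)=\ell(s)+\langle Q_{k,s},\pi_{k,s}-\pi_{k+1,s}\rangle.$$

Comparing the minimizer in (2) with $p=\pi_{k,s}$ shows that $u\ge0$. Comparing it with $p=\pi_s^*$ shows that $\langle Q_{k,s},\pi_{k+1,s}-\pi^*_s\rangle\le2/\eta_k$.

Taking $\pi'=\pi_{k+1}$ in the lemma gives $\Delta_k-\Delta_{k+1}=\mathbb E_{d_{k+1}}[u]$. Taking $\pi'=\pi^*$ gives
$$\Delta_k\le g^{\pi_k}-g_P^{\pi^*}\le\mathbb E_{d^*_{k+1}}[u]+\frac2{\eta_k}\le C(\Delta_k-\Delta_{k+1})+\frac2{\eta_k}.$$
Rearranging proves the recursion. The final claim follows by summing a geometric series and using $\Delta_0\le1$. ∎
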